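# The minimal sparsity of a large correlation matrix with a given histogram of nonzero elements is not computable

Claude

*Autonomous unpublished manuscript*

**Abstract** One model for a large sparse correlation matrix lets each off-diagonal element be zero with probability $\omega$ and otherwise follow a density $g$. This paper asks which pairs $(\omega,g)$ are consistent with positive semidefiniteness in every dimension. The possible values of $\omega$ form an interval ending at one, so that $g$ forces a minimal sparsity. We give a sharp bound on it when positive correlations dominate negative ones, and relate it to spectral radii of graphs when the nonzero correlations take two values. Our main result is that no general criterion exists. For every recursively enumerable set $D$ we construct histograms $g_n$ on fixed bins, with heights quadratic in $64^{-n}$, such that every $\omega$ is possible if $n\notin D$ and no $\omega<1$ is possible if $n\in D$. Consequently, existence of the model is undecidable, and the minimal sparsity cannot be computed even with error less than $1/2$.

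**Keywords** Exchangeable array · Large correlation matrix · Positive semidefiniteness · Prior distribution · Sparsity · Undecidability

## 1 Introduction

Large correlation matrices are often modelled as having many zero elements, and the limiting proportion $\omega$ of such elements is called the sparsity. Jiang and Loh (2012) and Jiang (2015) estimated it under a prior on the population correlation matrix $\Gamma=(\rho_{ij})_{p\times p}$. In the latter paper, every $\rho_{ij}$ with $i\neq j$ has the law

$$F=\omega\delta_0+(1-\omega)G, \tag{1}$$

where $\delta_a$ is the point mass at $a$ and $G$ does not depend on $p$. In the main case $G$ has a bounded density $g$.

These results presuppose that such a prior exists for all $p$. This restricts $(\omega,G)$, because $\Gamma$ is positive semidefinite. For example, entrywise powers of $\Gamma$ are positive semidefinite, and summing their elements gives, as $p\to\infty$,

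$$\int x^k\,dG(x)\ge 0,\qquad k=1,2,\dots, \tag{2}$$

whenever $\omega<1$. Inequalities of this kind go back to Schoenberg (1942) and Delsarte et al. (1977). Here we ask: given the law of the nonzero correlations, how sparse does a large correlation matrix have to be?

Priors with particular marginals are well known. Marsaglia and Olkin (1984) studied Gram matrices of random vectors, and Barnard et al. (2000) gave a prior with uniform marginals in every dimension. The closest general question we know of is that of Aldous et al. (2024), who asked which laws can be that of the distance between two iid points of a metric space. They proved that every finitely supported law with an atom at zero occurs, and conjectured the same for every density whose support contains zero.

For correlations the answer is very different. We show that no algorithm can distinguish the histograms $g$ that allow every $\omega$ from those that allow no $\omega<1$, even when the bins are fixed in advance. Undecidability is known for inequalities between subgraph densities (Hatami and Norine 2011), in hypergraph Turán theory (Li and Liu 2026), and for tables of quantum correlations of fixed size (Fu et al. 2021). Those problems supply a list of subgraphs, or a table indexed by measurements, in which an instance can be written. In our problem the only datum is the law of one matrix element, and the only constraint is positive semidefiniteness.

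Section 2 states the assumptions and defines the minimal sparsity. Section 3 treats laws with two nonzero values. The main theorem and its consequences are in Sect. 4, and examples are in Sect. 5. All proofs are in the Appendix.

## 2 The minimal sparsity

### 2.1 Assumptions on the prior

Let $G$ be a law on $(-1,1)$ with $G(\{0\})=0$, and let $0\le\omega\le1$. Suppose a random correlation matrix $\Gamma$ is given for each $p\ge2$. Let $\alpha(\rho_{ij},\rho_{st})$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over $A\in\sigma(\rho_{ij})$ and $B\in\sigma(\rho_{st})$. The following are the assumptions of Jiang (2015), where $0<\omega<1$ and $G$ consists of a bounded density and possibly finitely many atoms.

**Assumption 1** For every $p$ and all $i\ne j$, the law of $\rho_{ij}$ is (1).

**Assumption 2** As $p\to\infty$, $p^{-4}\sum\alpha(\rho_{ij},\rho_{st})\to0$, the sum being over distinct $i,j,s,t$.

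**Assumption 3** Uniformly over distinct $i,j,s,t$, $\alpha(\rho_{ij},\rho_{st})=O(p^{-1})$.

### 2.2 Priors based on random vectors

For a probability measure $\mu$ on the closed unit ball of a separable Hilbert space, let $F_\mu$ be the law of $\langle U,U'\rangle$, where $U,U'$ are independent with law $\mu$. The next statement follows from the representation theorem of Dovbysh and Sudakov (1982).

**Proposition 1** *Assumption 1 can be satisfied if and only if $F=EF_\mu$ for a random $\mu$. Assumptions 1 and 2 can be satisfied together if and only if $F=F_\mu$ for a nonrandom $\mu$, and in that case Assumption 3 can be satisfied as well.*

**Definition** The pair $(\omega,G)$ is *attainable* if Assumptions 1 and 2 can be satisfied together. The *minimal sparsity* is $\omega_*(G)=\inf\{\omega:(\omega,G)\text{ is attainable}\}$. We write $\omega_*(g)$ when $G$ has density $g$.

The identity matrix attains $(1,G)$. Thus $\omega_*(G)=1$ means that $G$ cannot be the law of a positive proportion of the correlations.

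**Theorem 1**

(i) *If $(\omega,G)$ is attainable, so is $(\omega',G)$ for all $\omega'\in[\omega,1]$.*

(ii) *If $G$ is symmetric or is carried by $(0,1)$, then $(0,G)$ is attainable.*

(iii) *If $G(B)\ge G(-B)$ for all Borel sets $B\subset(0,1)$, then $\omega_*(G)\le1/2$. This bound is sharp.*

## 3 Nonzero correlations with two values

Let $G=\theta\delta_{-a}+(1-\theta)\delta_b$ with $a,b,\theta\in(0,1)$, and put $t=b/a$ and $r=\theta/(1-\theta)$. For $t\ge1$, condition (2) is equivalent to $r\le t$. The actual restriction involves graph eigenvalues, as it does for equiangular lines (Z. Jiang et al. 2021). Let $\Lambda(t)$ be the supremum of those spectral radii of finite graphs that do not exceed $t$.

**Theorem 2** *For this $G$,*

$$\omega_*(G)=0\ \text{ if } r\le\lfloor t\rfloor,\qquad 0<\omega_*(G)<1\ \text{ if }\lfloor t\rfloor<r<\Lambda(t),\qquad \omega_*(G)=1\ \text{ if } r>\Lambda(t).$$

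Shearer (1989) proved that every number at least $(2+\sqrt5)^{1/2}$ is a limit point of spectral radii of graphs, so $\Lambda(t)=t$ above this value. Below it there are gaps. For instance, $\Lambda(t)=1$ for $1\le t<\sqrt2$, since two adjacent edges already give spectral radius $\sqrt2$. Hence (2) is not sufficient.

## 4 Nonzero correlations with a histogram density

A *rational step function* has finitely many steps, with rational endpoints and rational values. A set of positive integers is *recursively enumerable* if it is the set of inputs on which some Turing machine halts. The following is our main result.

**Theorem 3** *Let $D$ be a recursively enumerable set. There are rational step functions $f_0,f_1,f_2$ and an integer $n_0$ such that, for every $n\ge n_0$,*

$$g_n=f_0+64^{-n}f_1+64^{-2n}f_2$$

*is a probability density on $(-1,1)$ with the following properties.*

(i) *If $n\notin D$, then for every $\omega\in[0,1]$ there are priors with $g=g_n$ satisfying Assumptions 1–3, under which all eigenvalues of $\Gamma$ are at least $1/4$.*

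(ii) *If $n\in D$, then for no $\omega<1$ can Assumption 1 be satisfied with $g=g_n$.*

*In particular, $\omega_*(g_n)$ equals $1$ for $n\in D$ and $0$ otherwise.*

The proof starts from an infinite graph that is 3-colourable exactly when $n\notin D$. We represent the graph by weighted vectors of finitely many types, in such a way that the total weights of the non-orthogonal pairs of each two types force a colouring. We then replace every vector by two opposite multiples of itself, so that its type can be recovered from inner products alone.

The encoding of machines by tilings is classical (Wang 1961; Robinson 1971), and undecidability of colouring periodic graphs is due to Burr (1984). Forcing structure through equality in a sum of squares is familiar from graph limits (Lovász and Szegedy 2011). Fixing the machine and storing its input in the numerical data follows the plan of Fu et al. (2021), whose tools are group theoretic.

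Taking $D$ to be undecidable, we obtain the following.

**Theorem 4** *There is a fixed partition of $(-1,1)$ into finitely many bins with rational endpoints such that, for histogram densities $g$ on these bins and each fixed $\omega\in[0,1)$:*

(i) *No algorithm decides from rational heights whether $(\omega,g)$ is attainable, or whether Assumption 1 alone can be satisfied. No algorithm computes $\omega_*(g)$ with error less than $1/2$.*

(ii) *The set of height vectors for which $(\omega,g)$ is attainable is not semialgebraic.*

(iii) *For the corresponding $g_n$ with $n\in D$ and $n\ge n_0$, the largest $p$ for which some prior has all marginals (1) is finite, but is not bounded by any computable function of $n$.*

The estimation results of Jiang (2015) are unaffected, since they apply whenever the prior exists. The densities in Theorem 3 vanish on some intervals, and we do not know whether the same holds for densities bounded away from zero.

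## 5 Examples

*Model 5.1* Let $G=\frac14\delta_{-0.6}+\frac12\delta_{0.3}+\frac14\delta_{0.6}$. This is a mixture of a symmetric law and a positive one, so Assumption 1 alone allows every $\omega$. The proof of Theorem 1 shows that $\omega_*(G)=1/2$. Thus Assumption 2, although it concerns only dependence, restricts the marginal law.

*Model 5.2* Let $G=\theta\delta_{-0.5}+(1-\theta)\delta_{0.7}$. Condition (2) holds for all $\theta\le7/12$. By Theorem 2, however, $\omega_*(G)$ jumps from $0$ to $1$ as $\theta$ passes $1/2$.

*Model 5.3* Let $G=\theta\delta_{-0.2}+(1-\theta)\delta_{0.5}$. The minimal sparsity is $0$ for $\theta\le2/3$, lies strictly between $0$ and $1$ for $2/3<\theta<5/7$, and is $1$ for $\theta>5/7$.

## 6 Appendix: Technical details

### 6.1 Proofs for Sects. 2 and 3

We use the Dovbysh–Sudakov theorem in the following form; see Panchenko (2010). Let an infinite random positive semidefinite array have unit diagonal and a law invariant under finite permutations of the indices. Then its off-diagonal part is distributed as $(\langle U_i,U_j\rangle)_{i\ne j}$, where the $U_i$ are conditionally iid from a random measure $\mu$ on the unit ball of $\ell^2$.

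We also use that, by continuity, $\langle x,y\rangle\in\operatorname{supp}F_\mu$ for all $x,y\in\operatorname{supp}\mu$, including $x=y$.

*Proof of Proposition 1* Given $\mu$, draw $U_1,\dots,U_p$ independently from it and set $\rho_{ij}=\langle U_i,U_j\rangle$ for $i\ne j$. The resulting $\Gamma$ is a Gram matrix plus $\operatorname{diag}(1-\|U_i\|^2)$. If $\mu$ is nonrandom, elements with disjoint index pairs are independent. This proves sufficiency and the claim about Assumption 3.

Conversely, permute the indices of each $\Gamma$ uniformly at random, and pass to a subsequence along which all leading submatrices converge in law. The representation theorem applies to the limit and gives $F=EF_\mu$. For continuous $f$ we have

$$|\operatorname{Cov}\{f(\rho_{ij}),f(\rho_{st})\}|\le4\|f\|_\infty^2\,\alpha(\rho_{ij},\rho_{st}).$$

Under Assumption 2, $f(\rho_{12})$ and $f(\rho_{34})$ are therefore uncorrelated in the limit. Their covariance is $\operatorname{Var}\int f\,dF_\mu$, so $F_\mu=F$ almost surely. □

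*Proof of Theorem 1* For (i), multiply $U$ by an independent Bernoulli variable.

For (ii), let $G$ be carried by $(0,1)$ and take $U=1_{[0,\xi]}\in L^2[0,1]$, where $P(\xi>s)=G((s,1))^{1/2}$. Then $\langle U,U'\rangle=\min(\xi,\xi')$ has law $G$. Multiplying $U$ by an independent fair sign gives the symmetric laws.

In (iii), $G=\theta G_1+(1-\theta)G_2$ with $G_1$ symmetric and $G_2$ carried by $(0,1)$. Realize $G_1$ and $G_2$ in orthogonal subspaces, and choose between them with probabilities proportional to $\sqrt\theta$ and $\sqrt{1-\theta}$. This gives $1-\omega=(\sqrt\theta+\sqrt{1-\theta})^{-2}\ge1/2$.

For sharpness, let $G$ be as in Model 5.1 and let $F=F_\mu$. Nonzero support points have squared length $0.3$ or $0.6$. The latter are isolated, and the values $\pm0.6$ arise only from pairs $(x,\pm x)$ of them. Since $F(\{0.6\})=F(\{-0.6\})$, we get $\sum(\mu\{x\}-\mu\{-x\})^2=0$ over these points. So $-x$ is in the support whenever such an $x$ is. As $-0.3$ is not allowed, these points never produce the value $0.3$. Each of the two kinds of points must therefore have mass at least $\{(1-\omega)/2\}^{1/2}$, which gives $\omega\ge1/2$. □

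*Proof of Theorem 2* Let $F=F_\mu$ with $\omega<1$. Nonzero support points have squared length $b$ and mutual inner products $0$ or $-a$. They are thus countably many atoms, with masses $w$, say. Join two of them when their inner product is $-a$, and let $A$ be the adjacency matrix. Then

$$w^TAw=(1-\omega)\theta,\qquad w^Tw=(1-\omega)(1-\theta).$$

Since $bI-aA$ is a Gram matrix, every finite subgraph has spectral radius at most $t$. Hence $r\le\Lambda(t)$. With $k=\lfloor t\rfloor$, no clique has more than $k+1$ vertices. For such graphs, the theorem of Motzkin and Straus (1965) gives $w^TAw\le k/(k+1)$ whenever $w\ge0$ has sum at most one. Thus $\omega\ge1-k/\{\theta(k+1)\}$, which is positive if $r>k$.

Conversely, take a finite graph with spectral radius in $[r,t]$, and vectors with Gram matrix $bI-aA$. Moving $w$ from a coordinate vector to a Perron vector, we find a probability vector with $w^TAw=rw^Tw$. It attains $(\omega,G)$ for some $\omega<1$. If $r\le k$, the complete graph on $k+1$ vertices gives $\omega=0$. □

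### 6.2 Graphs and weighted systems

Let $\mathbb N=\{0,1,\dots\}$, $e=(1,0)$, $e'=(0,1)$ and $|z|=z_1+z_2$. For $N\ge1$, the *label* of $z\in\mathbb N^2$ is

$$\ell_N(z)=\big(\operatorname{sgn}z_1,\ \operatorname{sgn}z_2,\ \operatorname{sgn}(z_1-z_2),\ \operatorname{sgn}(z_1-N)\big).$$

A *scheme* consists of a finite set $V$, a set $\mathcal E$ of triples $(v,v',d)$ with $v\ne v'$ in $V$ and $d\in\{0,e,e'\}$, and a set of labels $\mathcal L_v$ for each $v\in V$. We require that each $v$ occurs in some triple. We also require that either $\mathcal L_v$ contains all labels or all triples containing $v$ have $d=0$.

The graph $H_N$ has vertices $(v,z)$ with $\ell_N(z)\in\mathcal L_v$. For each triple, $(v,z)$ is joined to $(v',z+d)$ whenever both are vertices.

**Lemma 1** *There is a scheme such that, for all $n\ge1$, $H_{3n}$ is 3-colourable if and only if $n\notin D$.*

*Proof* Take a Turing machine on the tape $\mathbb N$ whose head starts on a permanent end marker at position $0$ and never leaves the tape. Let the input have ones at positions $1,\dots,N-1$ and blanks afterwards. Choose the machine so that, for $N=3n$, it halts exactly when $n\in D$.

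Use the usual Wang tiles for this machine (Robinson 1971). Horizontal edges carry a tape symbol and possibly the state, and vertical edges carry a moving head with its direction. Include no tile that continues a halting state, and none that lets a head enter the marker from the left. Add three tiles $t_0,t_1,t_2$ whose upper edges spell the initial configuration. Each row of a tiling then determines the next configuration. So $\mathbb N^2$ has a tiling with bottom row $t_0t_1^{N-1}t_2t_2\cdots$ exactly when the machine runs forever.

Introduce a Boolean variable for each tile and site. The tiling rules are translates of finitely many clauses, each involving only the sites $z,z+e,z+e'$. Apply at every site the standard reduction of satisfiability to 3-colouring (Garey et al. 1976). It uses a triangle with vertices called true, false and neutral, two literal vertices per variable, and a finite gadget per clause. Join each vertex of the triangle to the two differently named ones at neighbouring sites, so that all these triangles are coloured alike.

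Finally, for $i=0,1,2$, add a vertex adjacent to true, to neutral and to the literal "$t_i$ is here", all at its own site. Keep it only at the sites where $t_i$ is prescribed, which is a condition on the label. It forces that literal to be true. □

Fix this scheme. Number the elements of $\mathcal E\times\{0,1\}^2$ as $(k_h,d_h)$, $h=1,\dots,L$, and put $S_\square=\{1,\dots,L\}$. For $v\in V$, let $S_v$ contain the number of $(k,d)$ for each triple $k=(v,v',d)$, and the number of $(k,0)$ for each triple $k=(v',v,d)$.

There are three kinds of *objects*: *cells* $(k,z)\in\mathcal E\times\mathbb N^2$, *squares* $(\square,z)$ with $z\in\mathbb N^2$, and vertices $(v,z)$ of $H_N$. Assign orthonormal vectors $\varphi(k,z)$ to the cells, and set

$$\varphi(s,z)=\sum_{h\in S_s}2^{-h}\varphi(k_h,z+d_h),\qquad s\in V\cup\{\square\}. \tag{3}$$

Two distinct vertices are non-orthogonal exactly when they are adjacent.

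The object $(s,z)$ has *weight* $2^{-|z|}$, *residue* $z\bmod3$, *class* $(s,z\bmod3)$ and label $\ell_N(z)$. Objects at $z$ and $z'$ are orthogonal unless $z'-z\in\{-1,0,1\}^2$. In the latter case the residues determine $z'-z$, so the inner product depends only on the two classes. A *type* consists of a class, a label and, for vertex classes, one of three colours. For types $i,j$, let $c_{ij}$ be the inner product just described.

Define $M_{ij}$ as a sum over the ordered pairs of non-orthogonal objects having the classes and labels of $i$ and $j$. Each pair contributes the product of its weights times a multiplicity, which is

- $6$ if neither object is a vertex, and $2$ if exactly one is;
- $2$ if both are the same vertex and $i,j$ have the same colour;
- $1$ if they are distinct vertices and $i,j$ have different colours;
- $0$ otherwise.

This definition does not require a colouring of $H_N$. For each pair of objects, the multiplicities sum to $6$ over the choices of colours.

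**Lemma 2** *There is $n_0$ such that, for $N=3n$ with $n\ge n_0$, each $M_{ij}$ is a fixed rational polynomial of degree at most two in $\tau=4^{-N}$, and the set of pairs with $M_{ij}>0$ does not depend on $n$.*

*Proof* Up to a constant factor, $M_{ij}$ is the sum of $4^{-z_1-z_2}$ over the $z$ in one residue class for which $z$ and $z+d$ lie in $\mathbb N^2$ and have prescribed labels. Here $d\in\{-1,0,1\}^2$ is fixed. For large $z_1$, the range of $z_2$ is an interval whose endpoints are constant, $z_1$ plus a constant, or infinite. The inner sum is therefore $C4^{-z_1}+C'16^{-z_1}$ with $C,C'$ rational. The range of $z_1$ has endpoints that are constant, $N$ plus a constant, or infinite. Summing the geometric series gives the first claim. The second holds because a nonzero polynomial has finitely many roots. □

From now on $N=3n$ with $n\ge n_0$. Discard the types with $M_{ii}=0$, and call $i,j$ *linked* if $M_{ij}>0$. Two different types are not linked if they have the same class, if both are cell types, or if both are vertex types of the same colour.

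A *system* $Y$ is a countable set of points with types, summable weights $u_y>0$, and a symmetric kernel $\langle\cdot,\cdot\rangle$ satisfying the following conditions.

(S1) If $x$ has type $i$, then $\langle x,x\rangle=c_{ii}$. If $x\ne y$ have types $i,j$ and $\langle x,y\rangle\ne0$, then $i$ and $j$ are different and linked, and $\langle x,y\rangle=c_{ij}$.

(S2) Every principal submatrix of order at most $2L+2$ is positive semidefinite.

By (S2), any $2L+2$ points may be treated as vectors. Let $M_{ij}(Y)=\sum u_xu_y$, over ordered pairs of types $i,j$ with $\langle x,y\rangle\ne0$. For a *random system* we only require these numbers to be measurable. Put $W=48(|V|+|\mathcal E|+1)$.

**Proposition 2**

(a) *If $H_N$ is 3-colourable, there is a system of vectors in a Hilbert space with total weight at most $W/2$ and $M_{ij}(Y)=M_{ij}$ for all $i,j$.*

(b) *If a random system satisfies $EM_{ij}(Y)=tM_{ij}$ for all $i,j$ and some $t>0$, then $H_N$ is 3-colourable.*

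*Proof* For (a), take six mutually orthogonal copies of all the objects, and colour them by the six colour permutations of one proper colouring. The multiplicity of a pair counts the copies in which it has types $i,j$. The bound on the weight follows from $\sum_z2^{-|z|}=4$.

For (b), we use the following observation finitely many times. If a linear combination of the $M_{ij}(Y)$ is almost surely nonnegative, and the same combination of the $M_{ij}$ is zero, then it vanishes almost surely. Note also that distinct points of one class are orthogonal, and that cell points are orthonormal.

*Step 1: square and vertex points are sums of cell points.* Fix a class $(s,r)$ with $s\in V\cup\{\square\}$, and let $X$ be its set of points. For $h\in S_s$, consider the cells $(k_h,z+d_h)$, where $(s,z)$ runs over the objects of this class. Every cell with the same type as one of these is itself one of them. Indeed, the label of a site $z'$ determines whether $z'-d_h\in\mathbb N^2$, and $d_h=0$ if $s$ is present only at some labels. Let $Z_h$ be the set of points of $Y$ having these types. The kernel between $X$ and $Z_h$ takes values in $\{0,2^{-h}\}$.

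We show by induction on $h\in S_s$ that its nonzero values almost surely form a bijection $a_h:X\to Z_h$ that multiplies weights by $\gamma=2^{-|d_h|}$. For $x\in X$ put

$$\bar x=x-\sum_{h'\in S_s,\ h'<h}2^{-h'}a_{h'}(x).$$

By the induction hypothesis, the $\bar x$ are pairwise orthogonal, $0<\|\bar x\|^2<2\cdot4^{-h}$, and $\langle\bar x,a\rangle=\langle x,a\rangle$ for $a\in Z_h$. Bessel's inequality shows that no $x$ is non-orthogonal to two points of $Z_h$, and no point of $Z_h$ is non-orthogonal to two points of $X$. The nonzero values thus form a partial matching, and

$$\gamma^2\sum_{x\in X}u_x^2+\sum_{a\in Z_h}u_a^2-2\gamma\sum_{\text{matched}}u_xu_a$$

equals $\sum_{\text{matched}}(\gamma u_x-u_a)^2$ plus a positive term for each unmatched point. This is a linear combination of the $M_{ij}(Y)$. The same combination of the $M_{ij}$ is zero, because the corresponding objects are perfectly matched with weight ratio $\gamma$. This completes the induction.

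It follows that $x-\sum_{h\in S_s}2^{-h}a_h(x)$ has length zero. For any two square or vertex points we therefore have

$$\langle x,y\rangle=\sum_{h,h'}2^{-h-h'}\,\mathcal I\{a_h(x)=a_{h'}(y)\},$$

where $\mathcal I$ is the indicator function. By (3), $c_{ij}$ is the sum of $2^{-h-h'}$ over all $h,h'$ for which $a_h(x)$ and $a_{h'}(y)$ have the same class. Since $\langle x,y\rangle\in\{0,c_{ij}\}$, we obtain the following rule.

(R) *If $x$ and $y$ share a cell point, then they are non-orthogonal, and they have the same cell point in every class that both use.*

*Step 2: the squares form grids.* For a square point $q$, write $q[k_h,d_h]=a_h(q)$. Fix $k_0\in\mathcal E$. By Step 1, for $d\in\{0,1\}^2$ there is a unique square point $q+d$ with $(q+d)[k_0,0]=q[k_0,d]$. The map $q\mapsto q+d$ is injective, adds $d$ to the residue, and multiplies the weight by $2^{-|d|}$. By (R),

$$(q+d)[k,d']=q[k,d+d']\qquad\text{whenever } d,\ d',\ d+d'\in\{0,1\}^2.$$

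Hence $(q+e)+e'=(q+e')+e=q+(e+e')$. So $q$ generates square points $q_z$, $z\in\mathbb N^2$, with $q_0=q$, $q_{z+d}=q_z+d$ and

$$q_z[k,d]=q_{z+d}[k,0]. \tag{4}$$

Call $q$ a *root* if it has the type of $(\square,0)$. The types of $q_z$ and $q_{z+d}$ are linked, so their labels are $\ell_N(z')$ and $\ell_N(z'+d)$ for some $z'$. This has the following consequences.

- The first entry of the label is unchanged by a step $e'$ and equals $1$ after a step $e$. The second entry behaves symmetrically.
- The third entry is unchanged by $e+e'$. A nonnegative value becomes $1$ after $e$, and a nonpositive value becomes $-1$ after $e'$.
- The fourth entry is unchanged by $e'$. After $e$, the value $-1$ becomes $-1$ or $0$, and the other values become $1$.

A root has label $(0,0,0,-1)$. Hence for each root $q$ there is $N(q)\in\{1,2,\dots,\infty\}$ such that every $q_z$ has label $\ell_{N(q)}(z)$.

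*Step 3: every root has $N(q)=N$.* Let $R_0,R_1,R_2$ be the sums of squared weights over, respectively, the roots, the square points whose label has second entry $0$ and fourth entry $-1$, and the square points with label $(1,1,0,0)$.

The points $q_{(i,0)}$, with $q$ a root and $i\ge0$, are all distinct, because the shifts are injective and $q_z$ is a root only for $z=0$. The same holds for the points $q_{(i,i)}$. With $\tau_q=4^{-N(q)}$, summing over roots gives

$$R_1\ge\tfrac43\sum_qu_q^2(1-\tau_q),\qquad R_2\ge\sum_qu_q^2\tau_q^2.$$

Consequently,

$$0\le\sum_qu_q^2(\tau_q-\tau)^2\le R_2+\tfrac32\tau R_1+(\tau^2-2\tau)R_0.$$

The right side is a linear combination of the $M_{ii}(Y)$. Computed from the $M_{ii}$, the three sums are $R_0=6$, $R_1=8(1-\tau)$ and $R_2=6\tau^2$, and the right side is zero. So almost surely $N(q)=N$ for all roots.

*Step 4: the colouring.* Since $ER_0=6t>0$, some realization has a root $q$ and all the properties above. Let $(v,z)$ be a vertex of $H_N$ and let $h\in S_v$. The point $a_h(q_z)$ lies in the set $Z_h$ belonging to the class $(v,z\bmod3)$. If $\mathcal L_v$ contains all labels, this is because the set is the same as for squares. Otherwise $d_h=0$, and $a_h(q_z)$ has the label $\ell_N(z)$ of $q_z$, since their types are linked.

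Thus there is a point $x(v,z)$ of class $(v,z\bmod3)$ that shares this cell point with $q_z$. By (R), $a_h(x(v,z))=a_h(q_z)$ for every $h\in S_v$. Give $(v,z)$ the colour of $x(v,z)$.

If the triple $k=(v,v',d)$ joins $(v,z)$ to $(v',z+d)$, then $x(v,z)$ and $x(v',z+d)$ share the cell point (4). Their types are different and linked, so their colours differ. □

### 6.3 Recovering the types from the law of one element

Number the types $1,\dots,T$. Choose positive rationals $\beta_i$ such that the numbers $b_{ij}=c_{ij}\beta_i\beta_j$, for linked $i\le j$, are distinct and less than $1/2$. This only requires small $\beta_i$ avoiding finitely many nontrivial polynomial equations. Choose a rational $\eta\in(0,1)$ such that $b\le(1-\eta)b'$ whenever $b<b'$ are two of these numbers. Set

$$\lambda_i=1-4^{-i}\eta/25,\qquad \kappa_i=(3K)^{i-T-1},$$

where $K$ is an integer greater than $2/(1-\lambda_T)$.

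For each linked pair define the *band*

$$B_{ij}=\{b_{ij},\ -\lambda_ib_{ij},\ -\lambda_jb_{ij},\ \lambda_i\lambda_jb_{ij}\},$$

and let $\mathcal A$ be the union of the bands. The moduli in $B_{ij}$ lie in $[(1-\eta/50)b_{ij},\,b_{ij}]$. No other element of $\mathcal A$ has modulus in $((1-\eta)b_{ij},\,b_{ij}]$. In particular, if $a$ and $-\lambda_ka$ both lie in $\mathcal A$, they lie in one band $B_{ij}$, and $k\in\{i,j\}$.

For $B=B_{ij}$, let $\psi_B$ take the values $1,-\kappa_i,-\kappa_j,\kappa_i\kappa_j$ on the listed elements, and $0$ elsewhere. Then

$$\psi_B(-\lambda_ka)=-\kappa_k\psi_B(a)\qquad\text{whenever } a,\ -\lambda_ka\in\mathcal A\cup\{0\}. \tag{5}$$

Define masses $m(a)$ by the following sum over ordered linked pairs:

$$\sum_{a\in\mathcal A}m(a)\delta_a=\frac1{W^2}\sum_{i,j}M_{ij}\big(\kappa_i\kappa_j\delta_{b_{ij}}+\kappa_j\delta_{-\lambda_ib_{ij}}+\kappa_i\delta_{-\lambda_jb_{ij}}+\delta_{\lambda_i\lambda_jb_{ij}}\big). \tag{6}$$

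Since $\sum M_{ij}\le W^2/24$, their total is at most $1/6$. Let $m(0)$ be the remaining mass, so that $m$ is a probability law. For every band $B$ we have $\sum_a\psi_B(a)m(a)=0$.

Put $r_0=2K+2L+2$. Choose a rational $\varepsilon\in(0,1/4)$ such that the intervals $J_a=[a-\varepsilon,a+\varepsilon]$, $a\in\mathcal A\cup\{0\}$, are disjoint. Require also that every symmetric matrix of order at most $r_0$ with entries in $\mathcal A\cup\{0\}$ is either positive semidefinite or has an eigenvalue below $-r_0\varepsilon$. This is possible because there are finitely many such matrices. Of all these quantities, only $m$ depends on $n$.

**Proposition 3** *Suppose $F=EF_\mu$ is carried by the intervals $J_a$, $a\in\mathcal A\cup\{0\}$, and $F(J_a)=t\,m(a)$ for all $a\in\mathcal A$, where $t>0$. Then there is a random system with $EM_{ij}(Y)=tM_{ij}$ for all $i,j$.*

*Proof* *Step 1: rounding.* Almost surely $F_\mu$ is carried by the same intervals. For $x,y\in\operatorname{supp}\mu$, let $[x,y]=a$ when $\langle x,y\rangle\in J_a$. This kernel is locally constant. By the choice of $\varepsilon$, its principal submatrices of order at most $r_0$ are positive semidefinite. All lengths below refer to it.

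Identify $x$ and $y$ when $[x,\cdot]=[y,\cdot]$, or equivalently when $[x,x]+[y,y]=2[x,y]$. The equivalence classes are relatively open in the support. We thus obtain countably many points with masses $w_x>0$, and $F_\mu(J_a)=\sum_{[x,y]=a}w_xw_y$.

A *couple of type $i$* is a pair of points $x,x'$ with

$$[x,x]=b_{ii},\qquad[x,x']=-\lambda_ib_{ii},\qquad[x',x']=\lambda_i^2b_{ii},\qquad w_x=\kappa_iw_{x'}.$$

In a couple, $\lambda_ix+x'$ has length zero, so $[x',y]=-\lambda_i[x,y]$ for all $y$. We claim that almost surely the points of nonzero length are partitioned into couples. We prove this for the points with $[x,x]\in B$, taking the bands $B=B_{ij}$ in decreasing order of $b=b_{ij}$.

*Step 2: reduction to clusters.* The random variable

$$Q_B=\sum_a\psi_B(a)F_\mu(J_a)=\sum_{x,y}\psi_B([x,y])w_xw_y$$

has mean zero. By (5), the two members of a couple make opposite contributions against any $y$. So the points from earlier bands can be removed from the sum. Among the remaining points, $[x,y]\in B$ requires both $[x,x]\in B$ and $[y,y]\in B$, by the Cauchy–Schwarz inequality and $(1-\eta)^{1/2}<1-\eta/50$.

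Let $x,y,z$ have squared lengths in $B$, and let $[x,y],[y,z]\in B$ have signs $\sigma,\sigma'$. Then $\|x-\sigma y\|^2$ and $\|y-\sigma'z\|^2$ are at most $\eta b/25$, so $\|x-\sigma\sigma'z\|^2\le4\eta b/25$. This gives

$$(1-\eta/10)b\le\sigma\sigma'[x,z]\le b,$$

so $[x,z]$ lies in $B$ and has sign $\sigma\sigma'$.

The points with squared length in $B$ therefore split into *clusters*, with $[x,y]\in B$ exactly within a cluster. Each cluster has two *sides*, one possibly empty, with positive values within a side and negative values across. We have $Q_B=\sum_CQ(C)$, where $Q(C)$ is the contribution of the cluster $C$.

Fix $C$ and rescale so that $b=1$. Take $i\le j$ and write $\lambda=\lambda_j$, $\lambda'=\lambda_i$, $\kappa=\kappa_j$, $\kappa'=\kappa_i$. Call a point *long* if $[x,x]=1$ and *short* if $[x,x]=\lambda\lambda'$. Distinct points have positive distance. Hence distinct points on one side have $[x,y]=\lambda\lambda'$, and each side has at most one short point. If $w_+,w_-$ are the masses of the sides, then

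$$Q(C)=(1-\kappa\kappa')\sum_{x\text{ long}}w_x^2+\kappa\kappa'(w_+^2+w_-^2)-2\kappa'w_+w_--2(\kappa-\kappa')\sum_{\{x,y\}:\,[x,y]=-\lambda}w_xw_y. \tag{7}$$

The average of $k$ long points on one side has squared length

$$\lambda\lambda'+(1-\lambda\lambda')s,\qquad s=1/k. \tag{8}$$

A short point satisfies (8) with $s=0$.

*Step 3: if $i=j$, then $Q(C)\ge0$, with equality only for a couple.* If one side is empty, then $Q(C)>0$. If one side is a single long point $x$ and the other has mass $w_->0$, then

$$Q(C)=(w_x-\kappa w_-)^2+(1-\kappa^2)\sum_{y\ne x,\ y\text{ long}}w_y^2.$$

This vanishes only when $C$ is a couple of type $i$.

Otherwise, each side contains a short point or at least two long points. Choose on each side a short point or an average of long points, with parameters $s,s'$ in (8). Their inner product is $-\lambda$, and the Cauchy–Schwarz inequality becomes

$$\lambda^2(1-s)(1-s')\le ss'.$$

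Since $\lambda^2>1/2$, this fails for $(s,s')=(0,0)$, $(0,1/2)$ and $(1/3,1/2)$. So each side consists of exactly two long points, and

$$Q(C)\ge\tfrac12(1+\kappa^2)(w_+^2+w_-^2)-2\kappa w_+w_->0.$$

*Step 4: if $i<j$, then $Q(C)>0$.* Since $\lambda^2>\lambda\lambda'$, the value $-\lambda$ occurs only between long points. The pairs with this value are disjoint. Indeed, if a point had two such partners, (8) would give $\lambda^2\le(1+\lambda\lambda')/2$, whereas

$$2\lambda^2-1\ge1-4(1-\lambda)\ge\lambda'>\lambda\lambda'.$$

So the last term of (7) is at least $-\kappa\sum_{x\text{ long}}w_x^2$.

Next, some side has no short point and fewer than $K$ long points. Otherwise (8) and the Cauchy–Schwarz inequality would give $\lambda'\le\lambda\lambda'+1/K$, contrary to the choice of $K$. Let $w_+$ be the mass of that side, so that $\sum_{x\text{ long}}w_x^2\ge w_+^2/K$. As $1-\kappa\kappa'-\kappa\ge1/2$, we get

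$$Q(C)\ge\frac{w_+^2}{2K}-2\kappa'w_+w_-+\kappa\kappa'w_-^2.$$

This form is positive definite, because $\kappa'\le\kappa/(3K)$.

Steps 3 and 4 give $Q_B\ge0$, and hence $Q_B=0$, almost surely. So there is no cluster when $i\ne j$, and every cluster is a couple when $i=j$. This proves the claim.

*Step 5: the system.* Let $(x,x')$ and $(y,y')$ be couples of types $i,j$ with $a=[x,y]\ne0$. The values $a$, $[x',y]=-\lambda_ia$ and $[x',y']=\lambda_i\lambda_ja$ lie in one band $B_{kl}$. They have alternating signs and strictly decreasing moduli. The positive elements of a band are those of largest and smallest modulus. Therefore $a=b_{kl}$, $\lambda_i\in\{\lambda_k,\lambda_l\}$ and $\lambda_i\lambda_j=\lambda_k\lambda_l$. It follows that $i,j$ are linked and $a=b_{ij}$. If $i=j$, this forces $x=y$.

Let $Y$ be the set of couples. Give $(x,x')$ the weight $Ww_{x'}$, and use the kernel $[x,y]/(\beta_i\beta_j)$. Then (S1) and (S2) hold. For linked $i,j$ and $a=\lambda_i\lambda_jb_{ij}$, the mass $F_\mu(J_a)$ equals $2M_{ij}(Y)/W^2$ if $i\ne j$ and $M_{ii}(Y)/W^2$ if $i=j$. Taking expectations and comparing with (6) gives $EM_{ij}(Y)=tM_{ij}$. For unlinked pairs both sides are zero. □

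### 6.4 Proofs for Sect. 4

*Proof of Theorem 3* With $N=3n$, define

$$g_n=\varepsilon^{-1}\sum_{a\in\mathcal A\cup\{0\}}m(a)\,1_{[a,a+\varepsilon]}.$$

This is a density on $(-1,1)$. It has the required form by Lemma 2 and (6), since $\tau=64^{-n}$.

Let $n\notin D$, and take the system given by Lemma 1 and Proposition 2(a). For each of its vectors $y$, of type $i$, put mass $\kappa_iu_y/W$ at $\beta_iy$ and mass $u_y/W$ at $-\lambda_i\beta_iy$. Put the remaining mass at the origin. The resulting measure $\mu$ has $F_\mu=m$ by (6), and $U\sim\mu$ satisfies $\|U\|^2<1/2$.

By Theorem 1(ii), there is a random vector $\tilde U$ in the unit ball whose inner product with an independent copy is uniform on $(0,1)$. Let $\zeta$ be a Bernoulli variable with mean $(1-\omega)^{1/2}$, and take $U,\tilde U,\zeta$ independent. The inner product of two independent copies of

$$\zeta\,(U\oplus\varepsilon^{1/2}\tilde U)$$

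has law (1) with $g=g_n$. This vector has squared length less than $3/4$, so the construction in the proof of Proposition 1 gives (i).

Conversely, suppose Assumption 1 holds with $g=g_n$ and some $\omega<1$. By Proposition 1, Proposition 3 applies with $t=1-\omega$. By Proposition 2(b), $H_{3n}$ is 3-colourable, so $n\notin D$. This proves (ii). □

*Proof of Theorem 4* Apply Theorem 3 to an undecidable recursively enumerable set $D$, and take bins on which $f_0,f_1,f_2$ are constant. Part (i) is immediate.

If the set in (ii) were semialgebraic, then the real $\tau$ for which $f_0+\tau f_1+\tau^2f_2$ belongs to it would form a finite union of points and intervals. Membership of $64^{-n}$ would be eventually constant. Then $D$ would be finite or cofinite, and hence decidable.

In (iii), finiteness follows from Theorem 3(ii), since a prior in one dimension gives priors in all smaller dimensions. Suppose a computable function $P(n)\ge2$ exceeds the largest dimension for all $n\in D$ with $n\ge n_0$. Ask whether there is a random positive semidefinite matrix of order $P(n)$ with diagonal $1/2$ and all off-diagonal marginals $m$. This is a finite linear program with rational data, so it is decidable.

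If $n\notin D$, the answer is yes, by the measure $\mu$ constructed above. Conversely, suppose such a matrix exists. Add to it $(1/2-\varepsilon)I$ and $\varepsilon$ times an independent correlation matrix with marginals uniform on $(0,1)$. Replace the result by $I$ with probability $\omega$. This gives marginals (1) with $g=g_n$ in dimension $P(n)$, so $n\notin D$. The linear program therefore decides $D$ for $n\ge n_0$, a contradiction. □
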